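\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pit}{\pi_{\rm tar}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Score Matching by SGD Traps Langevin Dynamics:\\ A Sharp Threshold in the Learning Rate}
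\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langevin dynamics can fail with a score estimate that is accurate in $L^2$. The known examples are built by hand, and Cao, Chen, Sridharan and Wu asked whether training can produce them. We prove that it can. We train all the weights of a two-layer energy network of polynomial width by one pass of SGD on the denoising score matching loss, using polynomially many Gaussian samples. The learned score has $L^p$ error below any prescribed inverse polynomial in the dimension $d$. Yet if the learning rate exceeds the noise level by a factor $d^\beta$, for any fixed $\beta>0$, Langevin dynamics started from the training data stays at Total Variation (TV) distance $1-o(1)$ from the target \emph{at all times}. The threshold is sharp: if the learning rate is below the noise level by the same factor, the same sampler succeeds in polylogarithmic time. The trained score also exhibits the two other known failures, from a standard normal initialization and at stationarity. We then prove that trapping is a general feature of SGD. For every target with a Lipschitz score and a Poincar\'e inequality, and every smooth, normalized, nondegenerate feature map, constant-step SGD at sufficiently low noise either incurs a large score error or traps Langevin dynamics at almost every training sample.
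\end{abstract}

\section{Introduction}

A score-based generative model estimates the gradient of a log-density from data and then uses the estimate to drive a stochastic process. Langevin dynamics needs only the score $s=\nabla\log\pit$ of the target distribution $\pit$ on $\R^d$. Diffusion models need the scores of a sequence of noised versions of $\pit$. For diffusion models, $L^2$ accuracy of these scores guarantees accurate sampling, however the estimates were obtained \citep{chen23,benton24}.

\citet{cao26} showed that no such guarantee holds for Langevin dynamics. They gave score estimates with arbitrarily small error for which the dynamics fails from a standard normal initialization, from the training samples, or from every initialization as $t\to\infty$. In each case the estimate is written down by an adversary, who edits the true score on a set of small probability. They supported the second failure with simulations, and left open whether such constructions arise when the score is learned.

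\textbf{Our focus:} A worst-case example rules out a proof based on the $L^2$ error alone. It does not show that the method is at fault, since the errors made by training might all be harmless. This leads to the following question.
\begin{center}
\textbf{Main Question:} \emph{When score matching itself returns an estimate with small $L^2$ error,\\ does Langevin dynamics succeed? If not, what decides whether it does?}
\end{center}
The closest earlier work is as follows.
\begin{itemize}
\item \citet{lee22} proved that an $L^2$-accurate score suffices from a warm start. \citet{kv23} and \citet{klv24} proved that it suffices when the dynamics starts from samples that are \emph{independent} of the estimate. Like them, we apply Girsanov's Theorem along a process that does not depend on the error.
\item \citet{song19} argued that learned scores are unreliable where data are scarce, and \citet{nijkamp20} observed that long Langevin runs can degrade the samples of trained energy-based models. Theorem \ref{thm:normal} and Corollary \ref{cor:stat} prove effects of both kinds for a trained network whose test error vanishes.
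\item \citet{george25}, \citet{bonnaire25} and \citet{lv26} analyze generalization and memorization in denoising score matching, with random features or kernels and $n\asymp d$ samples. \citet{farghly26} show that the noise-averaged training loss and the test loss cannot both be small at practical sample sizes. \citet{wu25} show that large learning rates keep a network away from the empirical score. The memorization found here is of another kind: it needs only one visit to each sample, it does not show in the test loss, and a large learning rate causes it.
\item That an overparametrized predictor can split into an accurate part and spikes at the data is the central idea of benign overfitting \citep{bmr21}. We also use the bias--variance analysis of least-squares SGD \citep{db16,zou21}, leave-one-out comparisons of SGD runs \citep{hrs16}, and the lazy regime of wide networks \citep{jacot18,chizat19}. Our contribution is to determine what the spikes do to the sampler.
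\end{itemize}

\subsection{Main Results}
\textbf{We answer the first part of the Main Question in the negative, and locate the threshold.} Let $\tau$ be the noise level of the denoising loss. Let $\rho$ be the normalized learning rate, which is the fraction of the current sample's residual that one SGD step removes.
\begin{enumerate}
\item \textbf{Theorem \ref{thm:normal}, Subsection \ref{sub:normal}:} For $\pit=N(\mu,I_d)$, one pass of SGD on a two-layer energy network learns the score to $L^p$ error $d^{-K}$, for any fixed $K$ and $p$, with polynomial width and sample size. If $\|\mu\|\ge\sqrt d$, Langevin dynamics from $N(0,I_d)$ nevertheless fails up to time $d^K$.
\item \textbf{Theorem \ref{thm:dbi}, Subsection \ref{sub:dbi}:} With the same network, Langevin dynamics from the training data fails at every time if $\rho\ge d^{\beta}\tau$, and succeeds if $\rho\le d^{-\beta}\tau$. Above the threshold the stationary law is also nearly singular to $\pit$ (Corollary \ref{cor:stat}). At suitable sample sizes, validation favors a learning rate above the threshold (Corollary \ref{cor:val}).
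\item \textbf{Theorem \ref{thm:general}, Subsection \ref{sub:general}:} For general targets and general feature maps, once the noise level is polynomially smaller than the step size, a bound on the $L^2$ error of the SGD output \emph{implies} that Langevin dynamics from the training data fails.
\end{enumerate}

\paragraph{Significance of our results:} Theorem \ref{thm:dbi} is our main result. Together with Theorem \ref{thm:normal}, it shows that a single ordinary training run produces all three failures of \citet{cao26}. No data point is used twice in this run. The threshold also exposes a conflict specific to Langevin dynamics: learning the un-noised score calls for a small $\tau$, and a small $\tau$ puts a fixed learning rate on the wrong side of the threshold. Theorem \ref{thm:general} gives the reason that accuracy does not help. SGD can erase an earlier update only in directions where later updates inject noise, so a small test error certifies that earlier updates are still in place.

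\section{Background and Notation}

\paragraph{Notation:} We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $B_t$ for standard Brownian motion in $\R^d$. Asymptotics are as $d\to\infty$ with all constants fixed. ``With high probability'' means with probability $1-o(1)$, and ``negligible'' means $d^{-\omega(1)}$. The Taylor polynomial of $\exp$ of degree $N$ is $T_N$.

\subsection{Langevin Dynamics}
Given an estimated log-density $\hat f$ whose gradient $\hat s=\nabla\hat f$ is Lipschitz, Langevin dynamics for $\hat f$ is
\begin{equation}\label{eq:lang}
\dd X_t=\hat s(X_t)\,\dd t+\sqrt2\,\dd B_t .
\end{equation}
The law $\cL(X_t)$ is always conditional on the training run. If $\hat s=s$ and $\pit$ satisfies a Poincar\'e inequality, then $\cL(X_t)$ converges rapidly to $\pit$ \citep{bgl14}.

\subsection{Learning the Score}
Let $x_1,\dots,x_n\sim\pit$ and $z_1,\dots,z_n\sim N(0,I_d)$ be independent, and put $y_j=x_j+\tau z_j$. Let $\pi_\tau$ be the law of $y_j$ and $s_\tau=\nabla\log\pi_\tau$. One-pass SGD on the denoising score matching loss \citep{vincent11}, for a model $f_\theta$ with score $s_\theta=\nabla_x f_\theta$, is
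\begin{equation}\label{eq:sgd}
\theta_j=\theta_{j-1}-\eta\,\nabla_\theta\,\tfrac12\big\|s_\theta(y_j)+z_j/\tau\big\|^2\Big|_{\theta=\theta_{j-1}},\qquad j=1,\dots,n .
\end{equation}
The estimate $\hat f$ is the last iterate.

\paragraph{The network:} Put $v=1+\tau^2$ and $f_0(x)=-\|x\|^2/(2v)$. This corresponds to the skip connection of \citet{karras22} for data of unit variance. Our network is
\begin{equation}\label{eq:net}
f_0(x)+\sqrt{2/m}\,\sum_{l=1}^m a_l\cos\big(\langle w_l,x\rangle+\vartheta_l\big),
\end{equation}
initialized with $a_l=0$ and independent $w_l\sim N(0,\sigma^{-2}I_d)$ and $\vartheta_l\sim\mathrm{Unif}[0,2\pi]$. All the parameters $(a_l,w_l,\vartheta_l)$ are trained. The normalized learning rate is $\rho=\eta/\sigma^2$.

\paragraph{Feature models:} Let $\phi$ be a $C^1$ map from $\R^d$ to a separable Hilbert space $\cH$. For $\theta\in\cH$ write $\theta(x)=\langle\theta,\phi(x)\rangle$, and define $J(x):\cH\to\R^d$ by $J(x)\theta=\nabla\theta(x)$. A \emph{feature model} is $f_\theta(x)=f_0(x)+\theta(x)$, trained from $\theta_0=0$. Here $f_0$ may be any function with Lipschitz gradient, and $J$ is bounded and Lipschitz. We put
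\[
\rho=\eta\sup_x\|J(x)\|^2,\qquad e_j=\E\,\|s_{\theta_j}-s_\tau\|^2_{L^2(\pi_\tau)} .
\]
This covers kernel exponential families \citep{srip17} and the training of a last layer on top of a frozen network. The wide limit of \eqref{eq:net} is the \emph{Gaussian kernel model}, in which
\[
\langle\phi(x),\phi(y)\rangle=k(x,y):=e^{-\|x-y\|^2/(2\sigma^2)} .
\]
There $J(x)J(x)^*=\sigma^{-2}I_d$ and $J$ is $2\sigma^{-2}$-Lipschitz. Thus step $j$ multiplies the residual $s_\theta(y_j)+z_j/\tau$ by $1-\rho$. This description of $\rho$ is the same whether the model predicts the score or the noise.

\section{Main Results}
The first two theorems concern the network \eqref{eq:net} with the following parameters.

\begin{definition}[Parameters]\label{def:par}
Fix $K\ge1$, $p\ge2$, $\beta\in(0,1/2]$, $b\ge K+7$ and an integer $N\ge1+2(K+3)/\beta$. Fix $A$ large enough in terms of $K,p,b$, and then $M$ large enough in terms of all these constants. Let $\pit=N(\mu,I_d)$ with $\|\mu\|\le7\sqrt d$, and let
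\[
\tau=d^{-b},\qquad \sigma^2=\frac{d}{A\log d},\qquad \rho\in[\tau^2,1],\qquad n=\lceil d^{A+2N}/\rho\rceil,\qquad m=\lceil d^M\rceil .
\]
\end{definition}

Since $N$ has no upper limit, the sample size can be an arbitrarily large polynomial. The initial weights are within a factor $O(\sqrt{\log d})$ of the usual scale $d^{-1/2}$.

\subsection{Standard normal initialization}\label{sub:normal}

\begin{theorem}[Accuracy and Standard Normal Initialization]\label{thm:normal}
In the setting of Definition \ref{def:par}, the following hold with high probability over the training run.
\begin{enumerate}
\item Small $L^p$ error: $\|\hat s-s\|_{L^p(\pit)}\le d^{-K}$.
\item Far from $\pit$: if $\|\mu\|\ge\sqrt d$ and $X_0\sim N(0,I_d)$, then $\inf_{t\le d^K}\TV(\cL(X_t),\pit)\ge1-o(1)$.
\end{enumerate}
Moreover, $\hat s$ is $\poly(d)$-Lipschitz.
\end{theorem}

\textbf{Proof ideas of Theorem \ref{thm:normal}:} The network stays close to the Gaussian kernel model. By symmetry, the mean of the SGD iterate in that model is described by one analytic function of $\|x-\mu\|^2$. We bound its Taylor coefficients. This shows that the mean score is accurate on a thick shell around the data, and is nearly the untrained score $\nabla f_0$ where $N(0,I_d)$ lives. The fluctuation around the mean is small at every fixed point of both regions. The full proof is in Subsection \ref{sub:pfnormal}.

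\subsection{Data-based initialization}\label{sub:dbi}

\begin{theorem}[Sharp Threshold for Data-Based Initialization]\label{thm:dbi}
In the setting of Definition \ref{def:par}, let $X_0\sim\frac1n\sum_{i=1}^n\delta_{x_i}$. The following hold with high probability.
\begin{enumerate}
\item Failure at all times: if $\rho\ge d^{\beta}\tau$, then
\[
\inf_{t\ge0}\TV(\cL(X_t),\pit)\ge1-o(1).
\]
\item Success: if $\rho\le d^{-\beta}\tau$, then
\begin{equation}\label{eq:success}
\sup_{\log^2d\le t\le d^K}\TV(\cL(X_t),\pit)=o(1).
\end{equation}
\end{enumerate}
If the dynamics instead starts at a single fresh sample from $\pit$, and we condition on that sample, then \eqref{eq:success} holds with high probability for every $\rho\in[\tau^2,1]$.
\end{theorem}

The error bound of Theorem \ref{thm:normal} holds on both sides of the threshold. The last assertion is in line with \citet{klv24} and is included for comparison.

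\begin{corollary}[Every Initialization Fails in the Limit]\label{cor:stat}
If $\rho\ge d^\beta\tau$, then with high probability $\lim_{t\to\infty}\TV(\cL(X_t),\pit)\ge1-o(1)$ simultaneously for all initial distributions.
\end{corollary}

\begin{corollary}[Validation Favors the Failing Learning Rate]\label{cor:val}
Suppose also that $\|\mu\|\ge\sqrt d$ and $b\ge2N+2$, and fix the sample size $\lceil d^{A+2N}\rceil$. With $\rho=1$, the $L^2(\pit)$ error is at most $d^{-K}$ and data-based initialization fails at all times. With any $\rho\in[\tau^2,\tau]$, the $L^2(\pit)$ error is at least $(1-o(1))\sqrt d$. Each statement holds with high probability.
\end{corollary}

\textbf{Proof ideas of Theorem \ref{thm:dbi}:} Put $\lambda=\rho/\tau$. Up to lower order terms, step $i$ adds to the log-density the function
\begin{equation}\label{eq:dipole}
\psi_i(x)=-\lambda\,\langle z_i,x-x_i\rangle\,k(x,x_i).
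\end{equation}
It is tiny at typical points, so later steps neither notice it nor remove it. Its peak lies at distance $\sigma$ from $x_i$ and has height $\lambda d^{1-o(1)}$. If $\lambda\ge d^\beta$, the dynamics from $x_i$ quickly climbs by much more than $d\log d$, which bounds the entropy it could gain by leaving. Reversibility then keeps it away from the typical set at all later times. If $\lambda\le d^{-\beta}$, then $\pi_\tau e^{\psi_i}$ is strongly log-concave and close to $\pit$, and the dynamics mixes. In both cases the path can leave the typical set, which is why we need accuracy on a thick shell. The full proof is in Subsection \ref{sub:pfdbi}.

\begin{remark}[Discretization]
Since $\hat s$ is $\poly(d)$-Lipschitz, Girsanov's Theorem shows that the Unadjusted Langevin Algorithm with a small enough inverse-polynomial step follows \eqref{eq:lang} in TV over any polynomial horizon. Theorems \ref{thm:normal} and \ref{thm:dbi} therefore apply to it on such horizons.
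\end{remark}

\subsection{Lower bounds for general target distributions}\label{sub:general}
We now allow general targets and general feature models.

\begin{assumption}\label{ass}
For some $\Lambda\ge d$: (1) $s$ is $\Lambda$-Lipschitz, and $\mathrm{Var}_{\pit}(g)\le\Lambda\,\E_{\pit}\|\nabla g\|^2$ for all $C^1$ functions $g$; (2) $\|\phi(x)\|=1$ and $\|J(x)\|\le\Lambda$ for all $x$, and $J$ is $\Lambda$-Lipschitz; (3) $e_0\le\Lambda$ and $\rho\,(1+\log n)\le1/2$.
\end{assumption}

\begin{theorem}[Accuracy Implies Failure]\label{thm:general}
Suppose that Assumption \ref{ass} holds and $\tau\le\eta/\Lambda^{100}$. Let $X_0\sim\frac1n\sum_{i=1}^n\delta_{x_i}$. If $e_n\le\Lambda$, then for a universal constant $C$,
\[
\E\Big[\inf_{t\ge1}\TV(\cL(X_t),\pit)\Big]\ge1-\frac C\Lambda-\pit\big(\|J\|<1/\Lambda\big).
\]
\end{theorem}

The last term is the mass of the set where the features are nearly flat. The normalization $\|\phi\|=1$ holds for translation-invariant kernels after scaling, and for networks that normalize their last hidden layer. The theorem does not assume that the features are localized, and the dimension of $\cH$ plays no role. We have not optimized the exponent $100$. The next result shows that the hypotheses can be met for every well-conditioned log-concave target.

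\begin{corollary}[Log-Concave Targets]\label{cor:lc}
Fix $\kappa\ge1$ and $K\ge2$. Suppose $\kappa^{-1}I_d\preceq-\nabla^2\log\pit\preceq\kappa I_d$ and the mean of $\pit$ has norm at most $7\sqrt d$. Train the Gaussian kernel model with $f_0=-\|x\|^2/(2v)$, $\rho=d^{-2K-2}$, $\tau=d^{-2K-202}$, $\sigma^2=d/(A\log d)$ and $n=\lceil d^{N'}\rceil$, where $A$ and then $N'$ are large enough constants. Then for every polynomial $P$ of degree at most $K$ with coefficients bounded by $d^K$,
\[
\sqrt{e_n}\le\|\nabla P-s_\tau\|_{L^2(\pi_\tau)}+d^{-K}.
\]
In particular $\sqrt{e_n}\le d^{-K}$ if $\pit$ is Gaussian. Yet from the training data, $\inf_{t\ge1}\TV(\cL(X_t),\pit)\ge1-o(1)$ with high probability.
\end{corollary}

Both results are proved in Section \ref{sec:pfgeneral}.

\section{Conclusion}
The failures of Langevin dynamics with an accurate score need no adversary. One pass of SGD produces them, and for our network the ratio of the learning rate to the noise level decides whether data-based initialization works. This turns the advice of \citet{cao26} to use fresh samples into a theorem about a trained model. It also gives a second remedy when enough data are available, which is to keep the learning rate below the noise level.

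Our results have limits. They concern models of the energy that are trained in the lazy regime or are linear in their parameters, and the polynomials involved have large degree. The threshold is determined, up to a factor $d^{o(1)}$, only for isotropic Gaussian targets. The errors are inverse-polynomial rather than exponentially small, as they must be when the mean is learned from polynomially many samples. It would be interesting to treat feature learning and score networks that are not gradients.

\section{Technical Preliminaries}
We first record two standard tools. Here and below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

\begin{lemma}[Girsanov's Theorem and Pinsker's Inequality]\label{lem:gir}
Let $X$ and $Y$ solve SDEs with noise $\sqrt2\,\dd B_t$, the same initial law, and Lipschitz drifts $g_X$ and $g_Y$. For any stopping time $T'\le T$ of $Y$,
\[
\TV\big(\cL(X_{[0,T]}),\cL(Y_{[0,T]})\big)\le\PP(T'<T)+\Big(\frac18\,\E\int_0^{T'}\|(g_X-g_Y)(Y_t)\|^2\dd t\Big)^{1/2}.
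\]
\end{lemma}

\begin{lemma}[Rosenthal--Burkholder Inequality; \citealp{pinelis94}]\label{lem:ros}
For $p\ge2$ and martingale differences $D_i$ in a Hilbert space,
\[
\Big\|\sum_iD_i\Big\|_p\le C_p\Big\|\sum_i\E_{i-1}\|D_i\|^2\Big\|_{p/2}^{1/2}+C_p\Big(\sum_i\E\|D_i\|^p\Big)^{1/p}.
\]
\end{lemma}

The next lemma gives bounds that are uniform in time, with no need to estimate an exit time.

\begin{lemma}[Trapping]\label{lem:trap}
Let $X$ solve \eqref{eq:lang}. Let $t_0>0$, let $Y$ be a random vector with density at most $t_0^{-d/2}$, and let $G\subseteq\{\hat f\le c\}$. For all $h\in\R$ and $t\ge t_0$,
\[
\PP(X_t\in G)\le\TV(\cL(X_{t_0}),\cL(Y))+\PP(\hat f(Y)<c+h)+t_0^{-d/2}\,\mathrm{vol}(G)\,e^{-h}.
\]
\end{lemma}
\begin{proof}
Restart the process from $Y$ at time $t_0$, and discard the event $\hat f(Y)<c+h$. This accounts for the first two terms. The remaining mass has density at most $t_0^{-d/2}e^{\hat f-c-h}$. The semigroup of \eqref{eq:lang} is symmetric with respect to $e^{\hat f}\dd x$, whether or not this measure is finite, so it preserves this bound. Now integrate over $G$.
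\end{proof}

\subsection{An accurate SGD iterate retains its updates}
Consider a feature model. Define $S:\cH\to L^2(\pi_\tau;\R^d)$ by $S\theta=\nabla\theta$, and put
\[
\Sigma=S^*S=\E_{\pi_\tau}[J^*J],\qquad Q=\min(I,n\eta\Sigma),\qquad F=\tr(\Sigma Q),
\]
where the minimum is taken on the spectrum. Let $\bar\theta_j=\E\theta_j$, $r_j=s_{\theta_j}-s_\tau$ and $\bar r_j=\E r_j$. The norm of $L^2(\pi_\tau)$ is written $\|\cdot\|_\tau$. Let $\theta^{(i)}$ be the output of \eqref{eq:sgd} when step $i$ is skipped. It is independent of $(x_i,z_i)$ and has the law of $\theta_{n-1}$.

\begin{lemma}\label{lem:sgd}
Suppose $s$ is $L$-Lipschitz, $L\tau^2\le1/2$, $\rho\le1$ and $e_0<\infty$. Let $1\le i,j\le n$.
\begin{enumerate}
\item[(a)] We have $\|\bar r_j\|_\tau^2\le e_0$. For any $\theta^*\in\cH$, with $\varepsilon=\|s_{\theta^*}-s_\tau\|_\tau$,
\[
\|\bar r_j\|_\tau\le\varepsilon+\|\theta^*\|/\sqrt{\eta j},\qquad\|\bar\theta_j\|\le\|\theta^*\|+\varepsilon\sqrt{\eta j}.
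\]
\item[(b)] We have $e_n\ge\eta F/(8\tau^2)$ and
$e_j\le\|\bar r_j\|_\tau^2+2\eta F/\tau^2+\rho(1+\log n)\max_{l<j}e_l$.
\item[(c)] We have $\theta_n=\theta^{(i)}+\psi_i+\chi_i$, where $\psi_i=-(\eta/\tau)J(x_i)^*z_i$ and
\[
\E\|\chi_i\|\le\sqrt{\eta\rho}\;\E\|s_{\theta_{i-1}}(y_i)\|+(\eta/\tau)\sqrt{2dF}+\eta d\,\mathrm{Lip}(J).
\]
\end{enumerate}
\end{lemma}

The quantity $F$ bounds the test error from below in (b) and the forgotten part of an update from above in (c). Also $Q\succeq\eta\Sigma$, so
\begin{equation}\label{eq:top}
\|\Sigma\|\le\sqrt{F/\eta}.
\end{equation}

\begin{proof}
We apply the following inequalities, valid for $a\in[0,1]$, to the spectrum of $\eta\Sigma$:
\begin{equation}\label{eq:elem}
\begin{gathered}
\tfrac14\min(1,na)\le\sum_{l=0}^{n-1}a(1-a)^{2l}\le\min(1,na),\\
a(1-a)^{2l}\le\frac1{2l+1},\qquad 1-(1-a)^j\le\min(1,ja).
\end{gathered}
\end{equation}
Put $\xi_j=-z_j/\tau-s_\tau(y_j)$. Tweedie's formula gives $\E[\xi_j\mid y_j]=0$. The conditional law of $x_j$ given $y_j$ has a potential with Hessian between $(\tau^{-2}-L)I$ and $(\tau^{-2}+L)I$. By the Cram\'er--Rao and Brascamp--Lieb inequalities, $\frac1{2\tau^2}I\preceq\mathrm{Cov}(\xi_j\mid y_j)\preceq\frac2{\tau^2}I$. The update is
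\[
\theta_j=\theta_{j-1}-\eta J(y_j)^*\big(r_{j-1}(y_j)-\xi_j\big).
\]

(a) Taking expectations gives $\bar r_j=(I-\eta SS^*)^jr_0$ and $\bar\theta_j=-\eta\sum_{l<j}(I-\eta\Sigma)^lS^*r_0$. Substitute $r_0=(s_{\theta^*}-s_\tau)-S\theta^*$. The claims follow from $\sqrt a(1-a)^j\le j^{-1/2}$ and $1-(1-a)^j\le\min(1,\sqrt{ja})$.

(b) Let $\zeta_i$ be the update $\theta_i-\theta_{i-1}$ minus its mean given the past. Then
\begin{equation}\label{eq:mart}
\theta_j-\bar\theta_j=\sum_{i\le j}(I-\eta\Sigma)^{j-i}\zeta_i,\qquad
e_j=\|\bar r_j\|_\tau^2+\sum_{i\le j}\E\|\Sigma^{1/2}(I-\eta\Sigma)^{j-i}\zeta_i\|^2 .
\end{equation}
Each $\zeta_i$ is the sum of $\eta J(y_i)^*\xi_i$ and the centered version of $-\eta J(y_i)^*r_{i-1}(y_i)$. These two parts are uncorrelated. The first parts contribute between $\frac1{2\tau^2}$ and $\frac2{\tau^2}$ times $\eta^2\sum_{l<j}\tr(\Sigma^2(I-\eta\Sigma)^{2l})$. By \eqref{eq:elem}, this quantity is at most $\eta F$, and at least $\eta F/4$ when $j=n$. The second part of $\zeta_i$ contributes at most $\rho e_{i-1}/(2(j-i)+1)$. Sum over $i$.

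(c) Step $l$ is an affine map of $\theta$ with linear part $I-\eta J(y_l)^*J(y_l)$. Let $P_i$ be the product of the linear parts of steps $i+1,\dots,n$. Then $\|P_i\|\le1$, $\E P_i=(I-\eta\Sigma)^{n-i}$, and $P_i$ is independent of $(x_i,z_i)$. Since $\theta_n-\theta^{(i)}=P_i(\theta_i-\theta_{i-1})$,
\[
\chi_i=-\eta P_iJ(y_i)^*s_{\theta_{i-1}}(y_i)-\frac\eta\tau(P_i-I)J(y_i)^*z_i-\frac\eta\tau\big(J(y_i)-J(x_i)\big)^*z_i .
\]
For fixed $\theta$ we have $\E\|(P_i-I)\theta\|^2\le2\langle\theta,(I-\E P_i)\theta\rangle\le2\langle\theta,Q\theta\rangle$. Hence $\E\|(P_i-I)J(y_i)^*\|_{\HS}^2\le2F$, and Cauchy--Schwarz bounds the middle term. For the other two, use $\eta\|J\|\le\sqrt{\eta\rho}$ and $\|y_i-x_i\|=\tau\|z_i\|$.
\end{proof}

\subsection{The Gaussian kernel}
The kernel $k$ is translation invariant, so we may place the origin at the mean of $\pit$. Put $\gamma=d/\sigma^2=A\log d$ and $u=u(x)=\|x\|^2/(2\sigma^2)$. By \citet{shs06}, we may take $\cH$ to consist of the functions
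\begin{equation}\label{eq:fock}
\theta(x)=e^{-u}\sum_{\nu\in\mathbb N^d}c_\nu(x/\sigma)^\nu,\qquad\|\theta\|^2=\sum_\nu\nu!\,c_\nu^2<\infty .
\end{equation}

\begin{lemma}\label{lem:Q}
Let $\kappa^{-1}I\preceq-\nabla^2\log\pit\preceq\kappa I$ with $\kappa$ fixed, and let $\tau,\rho\le1$ and $n\le\poly(d)$. For large $d$ and all $x$ with $\|x\|^2\ge d/(2\kappa)$,
\[
\eta\tr\big(J(x)QJ(x)^*\big)\le3d^{1-A/(4\kappa)},\qquad\text{and}\qquad\eta F\le4d^{1-A/(4\kappa)} .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the terms of \eqref{eq:fock} of degree at most a constant $D$, and let $\Pi^\perp=I-\Pi$. Since $Q\preceq I$, $Q\preceq n\eta\Sigma$ and $\eta\|J(x)\|_{\HS}^2\le d$,
\begin{equation}\label{eq:split}
\eta\|Q^{1/2}J(x)^*\|_{\HS}^2\le2\eta\tr\big(J(x)\Pi J(x)^*\big)+2n\eta d\,\|\Pi^\perp\Sigma\Pi^\perp\| .
\end{equation}
Write $\omega=\langle x,y\rangle/\sigma^2$. The kernels of $\Pi$ and $\Pi^\perp$ are $e^{-u(x)-u(y)}T(\omega)$, with $T=T_D$ and $T=\exp-T_D$ respectively. Applying $\nabla_x\nabla_y^{\top}$ to such a kernel gives
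\[
\sigma^{-2}e^{-u(x)-u(y)}\Big(T'I+\sigma^{-2}\big(T\,xy^\top-T'(xx^\top+yy^\top)+T''yx^\top\big)\Big),
\]
whose norm is at most $\sigma^{-2}e^{-u(x)-u(y)}(1+4u(x)+4u(y))\max(|T|,|T'|,|T''|)(\omega)$.

Take $T=T_D$ and $y=x$. Since $u\ge\gamma/(4\kappa)\to\infty$, the bound is at most
$\sigma^{-2}e^{-2u}(1+8u)(1+2u)^D\le\sigma^{-2}e^{-u}$. So the first term of \eqref{eq:split} is at most $2d^{1-A/(4\kappa)}$.

For $T=\exp-T_D$, the maximum is at most $|\omega|^{D-1}e^{|\omega|}$, and $|\omega|\le u(x)+u(y)$. Let $x,y\sim\pi_\tau$ be independent. They are centered and sub-Gaussian, so for each fixed $r$ we have $\|\omega\|_r=O(\gamma/\sqrt d)$ and $\|u\|_r=O(\gamma)$. Therefore
\[
\|\Pi^\perp\Sigma\Pi^\perp\|_{\HS}^2=\E\|J(x)\Pi^\perp J(y)^*\|_{\HS}^2\le d^{-D+o(1)} .
\]
For a large enough constant $D$, the second term of \eqref{eq:split} is at most $d^{1-A/(4\kappa)}$.

Finally, $F=\E_{\pi_\tau}\tr(JQJ^*)$. The covariance of $\pi_\tau$ is at least $I/\kappa$, so concentration of the norm gives $\pi_\tau(\|x\|^2<d/(2\kappa))\le e^{-\Omega(d)}$. The bound on $\eta F$ follows.
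\end{proof}

\section{Proofs of Theorems \ref{thm:normal} and \ref{thm:dbi}}
We work in the setting of Definition \ref{def:par}. The symbols $\theta_j$ refer to the Gaussian kernel model, and $\hat f,\hat s$ refer to the network trained on the same $(x_j,z_j)$. We move the origin to $\mu$. Then $\pit=N(0,I)$, $\pi_\tau=N(0,vI)$, and $s_\tau-\nabla f_0$ is the constant vector $\mu/v$. Put $\alpha=\beta/2$, $R=d^{1/2-\alpha}$, and define a thin and a thick shell:
\[
U_0=\{x:|\|x\|-\sqrt d|\le\log d\},\qquad U=\{x:|\|x\|-\sqrt d|\le3R\}.
\]
The complement of $U_0$ has negligible mass under $N(0,v'I)$ for all $v'\in[1,v]$.

\subsection{The learned score at a fixed point}

\begin{lemma}[Mean]\label{lem:mean}
For large $d$:
\begin{enumerate}
\item[(a)] $\|\bar r_j(x)\|\le d^2$ for $x\in U_0$ and $0\le j\le n$;
\item[(b)] $\|\bar r_j(x)\|\le d^{-K-2}$ for $x\in U$ and $j\in\{n-1,n\}$;
\item[(c)] $\|\nabla\bar\theta_n(x)\|\le d^{-K-2}$ when $1.8d\le\|x\|^2\le51d$.
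\end{enumerate}
\end{lemma}
\begin{proof}
The mean $\bar\theta_j$ is linear in the vector $\mu/v$. We replace this vector by a unit vector $\mathbf e$, and multiply by $7\sqrt d$ at the end. Write $\bar\theta_j(x)=\langle\mathbf e,V(x)\rangle$, where $V$ does not depend on $\mathbf e$. The kernel and $\pi_\tau$ are rotation invariant, so $V(Ox)=OV(x)$ for all orthogonal $O$. Thus $V(x)$ is $x$ times a radial function. By \eqref{eq:fock},
\[
\bar\theta_j(x)=\langle\mathbf e,x\rangle\,e^{-u}\,\Phi(u),\qquad\Phi(u)=\sum_{l\ge0}c_lu^l\ \text{ entire}.
\]
For the inner product in \eqref{eq:fock}, multiplication of a polynomial in $w=x/\sigma$ by $\|w\|^2$ is adjoint to the Laplacian. The Laplacian of $\langle\mathbf e,w\rangle\|w\|^{2l}$ is $2l(2l+d)\langle\mathbf e,w\rangle\|w\|^{2l-2}$. By induction,
\begin{equation}\label{eq:radnorm}
\Big\|\langle\mathbf e,x\rangle e^{-u}\sum_lc_lu^l\Big\|^2=\sigma^2\sum_lc_l^2\prod_{i=1}^l i\,(i+d/2).
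\end{equation}

\textbf{A comparison function:} Put $u_0=v\gamma/2$ and $\Delta=u-u_0$, so that $e^{u_0}=(1+o(1))d^{A/2}$. Under $\pi_\tau$, for each fixed $r$, we have $\|\Delta\|_r=O(\gamma/\sqrt d)$ and $\E e^{r|\Delta|}=O(1)$. For any function $h$ of $\Delta$,
\begin{equation}\label{eq:radgrad}
\nabla\big(\langle\mathbf e,x\rangle h\big)=h\,\mathbf e+h'\langle\mathbf e,x\rangle\,x/\sigma^2,\qquad\text{with norm at most }|h|+2u|h'| .
\end{equation}
Take $\theta^*=\langle\mathbf e,x\rangle e^{-\Delta}T_N(\Delta)$. The function $h=e^{-\Delta}T_N(\Delta)-1$ has $h(0)=0$ and $h'=-e^{-\Delta}\Delta^N/N!$. Hence $\|\nabla\theta^*-\mathbf e\|_\tau\le d^{-N/2+o(1)}$. By \eqref{eq:radnorm}, $\|\theta^*\|\le\sigma d^{(A+N)/2+o(1)}$. Since $\eta n\asymp\sigma^2d^{A+2N}$, Lemma \ref{lem:sgd}(a) gives
\begin{equation}\label{eq:gd}
\begin{gathered}
\|\bar\theta_j\|\le\sigma d^{(A+N)/2+o(1)}\quad\text{and}\quad\|\bar r_j\|_\tau\le1\qquad(j\le n),\\
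\|\bar r_j\|_\tau\le d^{-N/2+o(1)}\qquad(j=n-1,n).
\end{gathered}
\end{equation}

\textbf{Taylor coefficients:} By \eqref{eq:radnorm} and \eqref{eq:gd}, $|c_l|\le d^{(A+N)/2+o(1)}(2/d)^{l/2}$, uniformly in $l$. Summing the differentiated series,
\begin{equation}\label{eq:topder}
|\Phi^{(N+1)}(u)|\le d^{(A-1)/2+o(1)}\le e^{u_0}\qquad\text{for }0\le u\le100\gamma .
\end{equation}
Let $\Psi(\Delta)=e^{-u_0}\Phi(u_0+\Delta)-e^\Delta$. Then $\bar r_j$ is given by \eqref{eq:radgrad} with $h=e^{-\Delta}\Psi$, and $|\Psi^{(N+1)}|\le4$ on $[-1,1]$. Keeping only the component of \eqref{eq:radgrad} orthogonal to $x$ gives $(1-1/d)\,\E_{\pi_\tau}h^2\le\|\bar r_j\|_\tau^2$.

The variable $\Delta$ is a centered $\chi^2_d$ variable multiplied by $v\gamma/(2d)$. Its density on $[-d^{-1/2},d^{-1/2}]$ is therefore at least $d^{1/2-o(1)}$. So the root mean square of $\Psi$ on this interval is at most $d^{o(1)}\|\bar r_j\|_\tau$. On the same interval, $\Psi$ is within $4d^{-(N+1)/2}$ of its Taylor polynomial of degree $N$. Rescale the interval to $[-1,1]$. All norms on polynomials of degree at most $N$ are equivalent, so
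\begin{equation}\label{eq:coef}
|\Psi^{(l)}(0)|\le d^{l/2+o(1)}\big(\|\bar r_j\|_\tau+d^{-(N+1)/2}\big),\qquad0\le l\le N .
\end{equation}

\textbf{Conclusion:} We apply Taylor's formula and \eqref{eq:radgrad} three times.

(a) On $U_0$ we have $|\Delta|\le d^{-1/2+o(1)}$. So \eqref{eq:coef} with $\|\bar r_j\|_\tau\le1$ gives $|\Psi|+|\Psi'|\le d^{1/2+o(1)}$.

(b) Here $|\Psi^{(l)}(0)|\le d^{-(N-l)/2+o(1)}$, and $|\Delta|\le d^{-\alpha+o(1)}$ on $U$. So $|\Psi|+|\Psi'|\le d^{-\alpha(N-1)+o(1)}\le d^{-K-3+o(1)}$.

(c) The bound in (b) shows $|\Phi^{(l)}(u_0)|\le e^{u_0}d^{o(1)}$ for $l\le N$. With \eqref{eq:topder}, this gives $|\Phi|+|\Phi'|\le e^{u_0}d^{o(1)}$ on $[0,100\gamma]$. In the stated region $\Delta\ge\gamma/3$, so $\|\nabla\bar\theta_n(x)\|\le d^{-A/3+o(1)}$.

Multiplying by $7\sqrt d$ proves the three claims.
\end{proof}

\begin{lemma}[Fluctuation]\label{lem:fluct}
For large $d$, all $j\le n$ and all $x$ with $\|x\|^2\ge d/2$, we have $\|J(x)(\theta_j-\bar\theta_j)\|_p\le d^{-K-2}$. Also $\|r_j(x)\|_p\le\poly(d)$ uniformly over $x\in\R^d$.
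\end{lemma}
\begin{proof}
Here $\xi_j$ is Gaussian and independent of $y_j$, with $\|\xi_j\|_p\le C\sqrt d/\tau$. The update reads
\[
\theta_j=\big(I-\eta J(y_j)^*J(y_j)\big)\theta_{j-1}+\eta J(y_j)^*(\mu/v+\xi_j).
\]
Hence $\|\theta_j\|_p\le\poly(d)$. Since $r_j=\nabla\theta_j-\mu/v$, the second claim follows.

Let $\mathcal D<\infty$ be the supremum of $\|J(x)(\theta_j-\bar\theta_j)\|_p$ over the stated $j$ and $x$, and put $W=\mathcal D+d^2+C\sqrt d/\tau$. By Lemma \ref{lem:mean}(a), $\|r_{i-1}(y)-\xi_i\|_p\le W$ for each fixed $y\in U_0$. Fix $x$ and $j$. By \eqref{eq:mart}, $J(x)(\theta_j-\bar\theta_j)$ is a sum of martingale differences. The $i$-th one is the centered version of a vector of norm at most
\[
\Gamma_{j-i}(y_i)\,\|r_{i-1}(y_i)-\xi_i\|,\qquad\text{where }\ \Gamma_l(y)=\eta\|J(x)(I-\eta\Sigma)^lJ(y)^*\|\le1 .
\]
By \eqref{eq:elem} and Lemma \ref{lem:Q},
\[
\sum_{l<n}\E_{\pi_\tau}\Gamma_l^p\le\sum_{l<n}\E_{\pi_\tau}\Gamma_l^2\le\eta\tr\big(J(x)QJ(x)^*\big)\le\delta:=3d^{1-A/4}.
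\]
Apply Lemma \ref{lem:ros}, using Minkowski's inequality in its first term. The events $y_i\notin U_0$ contribute a negligible amount by the second claim. We obtain
\[
\mathcal D\le C_p'(\delta^{1/2}+\delta^{1/p})\,\big(\mathcal D+d^2+C\sqrt d/\tau\big)+d^{-\omega(1)} .
\]
For $A$ large in terms of $K,p,b$, this gives $\mathcal D\le d^{-K-2}$.
\end{proof}

Lemmas \ref{lem:mean} and \ref{lem:fluct} together give
\begin{equation}\label{eq:pointwise}
\|s_{\theta_j}(x)-s_\tau(x)\|_p\le2d^{-K-2}\qquad\text{for every fixed }x\in U\text{ and }j\in\{n-1,n\}.
\end{equation}

\begin{lemma}[Finite Width]\label{lem:net}
On an event $\Omega$ of probability $1-o(1)$, we have $|\hat f-f_{\theta_n}|+\|\hat s-s_{\theta_n}\|\le d^{-K-2}$ on $\{\|x\|\le d\}$, and $\hat f-f_0$ and its first two derivatives are bounded by $\poly(d)$ on $\R^d$. The same holds if both models are stopped at an earlier step.
\end{lemma}
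\begin{proof}
In this proof we use the original coordinates and the ball $\mathcal B=\{\|x\|\le2d\}$. The exponents in $\poly(d)$ do not depend on $M$. Let
\[
k_m(x,y)=\frac2m\sum_l\cos(\langle w_l,x\rangle+\vartheta_l)\cos(\langle w_l,y\rangle+\vartheta_l)
\]
at initialization, so that $\E k_m=k$. With high probability all the $y_j$, $z_j$ and initial $w_l$ have norm at most $d$. Also with high probability, $\nabla_yk_m$ and $\nabla_x\nabla_y^\top k_m$ are within $\poly(d)m^{-1/3}$ of their means on $\mathcal B\times\mathcal B$. This follows from Bernstein's inequality on a net of mesh $1/m$, as in \citet{rr07}. Let $\Omega$ be the intersection of these events.

Let $c_j=s_{\theta_{j-1}}(y_j)+z_j/\tau$ be the residuals of the kernel model, and let $\tilde c_j$ be those of the network. Then
\begin{equation}\label{eq:rep}
f_{\theta_j}=f_0-\eta\sum_{i\le j}\langle c_i,\nabla_yk(\cdot,y_i)\rangle .
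\end{equation}
So the stacked residuals satisfy $(I+\eta\mathbf L)c=(\nabla f_0(y_j)+z_j/\tau)_j$, where $\mathbf L$ is the strictly lower block triangle of the Gram matrix $(J(y_j)J(y_i)^*)_{j,i}$. That matrix is positive semidefinite with diagonal blocks $\sigma^{-2}I$. Hence the symmetric part of $I+\eta\mathbf L$ is at least $(1-\rho/2)I$, and every leading block of $I+\eta\mathbf L$ has an inverse of norm at most $2$. In particular $\|c\|\le\poly(d)$.

We show by induction that $\|\tilde c_i-c_i\|\le1$ for all $i$. Clearly $\tilde c_1=c_1$. Suppose the bound holds for $i\le j$. As long as the hidden weights have moved by at most $1$, each of the first $j$ steps changes $a_l$ by at most $\poly(d)/\sqrt m$, and $(w_l,\vartheta_l)$ by at most $\poly(d)|a_l|/\sqrt m$. As $n\le\poly(d)$ and $M$ is large, it follows that throughout these steps $|a_l|\le\poly(d)/\sqrt m$, and $(w_l,\vartheta_l)$ moves by at most $\poly(d)/m$.

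Now replace the hidden weights by their initial values, both in \eqref{eq:net} and in the updates of the $a_l$, keeping the residuals $\tilde c_i$. This changes the network and its gradient on $\mathcal B$ by at most $\poly(d)/m$. The result is $f_0-\eta\sum_{i\le j}\langle\tilde c_i,\nabla_yk_m(\cdot,y_i)\rangle$. So up to step $j$ the network satisfies \eqref{eq:rep} with $\tilde c$ in place of $c$, up to an error $\poly(d)m^{-1/3}$ in $C^1(\mathcal B)$. Thus the first $j+1$ blocks of $(I+\eta\mathbf L)(\tilde c-c)$ have norm at most $\poly(d)m^{-1/3}$, and so do those of $\tilde c-c$.

For large $M$ this closes the induction and proves the first claim. The second claim follows from $|a_l|\le\poly(d)/\sqrt m$ and $\|w_l\|\le d+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}\label{sub:pfnormal}
The Lipschitz bound is part of Lemma \ref{lem:net}.

\textbf{Small $L^p$ error:} On $\Omega$, the function $\hat s-s_\tau$ is bounded by $\poly(d)$. Since $\pit(U^C)$ is negligible, \eqref{eq:pointwise} and Lemma \ref{lem:net} give $\E[1_\Omega\|\hat s-s_\tau\|^p_{L^p(\pit)}]\le(4d^{-K-2})^p$. Also $\|s_\tau-s\|_{L^p(\pit)}=O(\tau^2\sqrt d)$. Markov's inequality gives the claim.

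\textbf{Far from $\pit$:} Let $Z$ be Langevin dynamics for $f_0$, with the same initial law as $X$. It does not depend on the training run. In our centered coordinates, $Z_t\sim N(-\mu,v_tI)$ with $v_t\in[1,v]$. So $1.8d\le\|Z_t\|^2\le51d$ except with negligible probability. At such points, Lemmas \ref{lem:mean}(c), \ref{lem:fluct} and \ref{lem:net} give $\E[1_\Omega\|\hat s(x)-\nabla f_0(x)\|^2]\le9d^{-2K-4}$. By Lemma \ref{lem:gir}, the laws of the paths of $X$ and $Z$ on $[0,d^K]$ are at expected TV distance $o(1)$. Finally, the hyperplane bisecting $0$ and $-\mu$ shows that $\TV(\cL(Z_t),\pit)\ge1-e^{-\Omega(d)}$ for all $t$. \qed

\subsection{Proof of Theorem \ref{thm:dbi}}\label{sub:pfdbi}
Let $X^i$ solve \eqref{eq:lang} from $x_i$. All estimates below are uniform in $i$. For the Gaussian kernel, the element $\psi_i$ of Lemma \ref{lem:sgd}(c) is the function \eqref{eq:dipole}. Its norm in $\cH$ is $\lambda\sigma\|z_i\|$, so
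\begin{equation}\label{eq:psib}
\sup_x\|\nabla\psi_i(x)\|\le\lambda\|z_i\|,\qquad\sup_x\|\nabla^2\psi_i(x)\|\le2\lambda\|z_i\|/\sigma .
\end{equation}
Lemmas \ref{lem:mean}(a) and \ref{lem:fluct} give $\E\|s_{\theta_{i-1}}(y_i)\|\le2d^2$. For large $A$, Lemma \ref{lem:Q} gives $(\eta/\tau)\sqrt{2dF}\le\tau^2\le\rho$. So $\E\|\chi_i\|\le3\rho\sigma d^2$ by Lemma \ref{lem:sgd}(c), and the event
\[
\Omega_i=\Omega\cap\{x_i,z_i\in U_0\}\cap\{\|\chi_i\|\le\rho\sigma d^3\}
\]
has probability $1-o(1)$. On this event $|\chi_i(x)|\le\rho\sigma d^3$ and $\|\nabla\chi_i(x)\|\le\rho d^3$ for all $x$.

\textbf{A reference process:} Let $Y$ solve
\[
\dd Y_t=(s_\tau+\nabla\psi_i)(Y_t)\,\dd t+\sqrt2\,\dd B_t,\qquad Y_0=x_i .
\]
It is a function of $(x_i,z_i,B)$, so it is independent of $\theta^{(i)}$. The difference between the drifts of $X^i$ and $Y$ is $(s_{\theta^{(i)}}-s_\tau)+\nabla\chi_i+(\hat s-s_{\theta_n})$, and it is bounded by $\poly(d)$ on $\Omega_i$. Suppose that $T\le d^K$ and
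\begin{equation}\label{eq:stay}
\sup_{t\le T}\PP(x_i,z_i\in U_0,\ Y_t\notin U)\ \text{ is negligible}.
\end{equation}
By independence, we may apply \eqref{eq:pointwise} to $\theta^{(i)}$ at the point $Y_t$. Lemma \ref{lem:gir} then gives
\begin{equation}\label{eq:close}
\E\Big[1_{\Omega_i}\TV\big(\cL(X^i_{[0,T]}),\cL(Y_{[0,T]})\big)^2\Big]\le CT\big(d^{-2K-4}+\rho^2d^6\big)+d^{-\omega(1)} .
\end{equation}

\textbf{The climb when $\lambda\ge d^\beta$:} Take $T=t_0:=d^{-\alpha}/\lambda$, and suppose $x_i,z_i\in U_0$. By \eqref{eq:psib}, the drift of $Y$ has a Lipschitz constant $L$ with $Lt_0=o(1)$. At $x_i$ the drift equals $-\lambda z_i-x_i/v$. We have $t_0\lambda\|z_i\|=(1+o(1))R$ and $t_0\|x_i\|=o(R)$. Except with probability $e^{-\Omega(d)}$, we also have $\sup_{t\le t_0}\|B_t\|\le3\sqrt{t_0d}=o(R)$. Gr\"onwall's inequality then gives
\begin{equation}\label{eq:line}
\sup_{t\le t_0}\|Y_t-x_i+t\lambda z_i\|=o(R).
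\end{equation}
Hence $Y$ stays within $2R$ of $x_i$, which proves \eqref{eq:stay}. Since $t_0\rho^2d^6\le\tau d^6$, the right side of \eqref{eq:close} is $o(1)$. Since $R=o(\sigma)$, \eqref{eq:dipole} and \eqref{eq:line} give
\begin{equation}\label{eq:height}
\psi_i(Y_{t_0})=(2+o(1))h,\qquad\text{where }h:=\tfrac12\lambda d^{1-\alpha}\ge\tfrac12d^{1+\alpha}.
\end{equation}

Next we bound the density of $Y_{t_0}$ given $(x_i,z_i)$. Condition also on the bridge $B_t-(t/t_0)B_{t_0}$. Then $Y_{t_0}$ is a function of $\sqrt2B_{t_0}$. By Gr\"onwall's inequality, this function is the identity plus a map with Lipschitz constant at most $Lt_0e^{Lt_0}\le1/2$. Its inverse is $2$-Lipschitz, so the density is at most $2^d(4\pi t_0)^{-d/2}\le t_0^{-d/2}$.

\textbf{Far from $\pit$ when $\lambda\ge d^\beta$:} Fix a point $x_*$ with $\|x_*\|=\sqrt d$. Put $c=\hat f(x_*)+d\log d$ and
\[
G=\Big\{x\in U:\ \hat f(x)\le c,\ \ \min_{j\le n}\|x-x_j\|>2R\Big\}.
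\]
Each $x\in U$ is joined to $x_*$ by a path in $U$ of length at most $4\sqrt d$. Integrating \eqref{eq:pointwise} along it gives
\begin{equation}\label{eq:level}
\E|f_{\theta_j}(x)-f_{\theta_j}(x_*)|\le8d\qquad(x\in U,\ j=n-1,n).
\end{equation}
A ball of radius $2R$ has $\pit$-mass at most $(CR/\sqrt d)^d$. So Markov's inequality and Lemma \ref{lem:net} give $\E\,\pit(G)=1-o(1)$.

Now split $\hat f(Y_{t_0})-\hat f(x_*)$ according to $\hat f=f_{\theta^{(i)}}+\psi_i+\chi_i+(\hat f-f_{\theta_n})$. With probability $1-o(1)$ over the training run and $B$:
\begin{itemize}
\item $f_{\theta^{(i)}}$ contributes at most $d\log d$ in absolute value, by \eqref{eq:level} and independence;
\item $|\psi_i(x_*)|\le\lambda|\langle z_i,x_*-x_i\rangle|\le\lambda\sqrt d\log d$, since $z_i$ is independent of $x_i$;
\item the last two terms contribute at most $2\rho\sigma d^3+1\le2\lambda$.
\end{itemize}
All three bounds are $o(h)$. By \eqref{eq:height}, $\hat f(Y_{t_0})\ge c+h$ with probability $1-o(1)$.

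For $t\ge t_0$ we apply Lemma \ref{lem:trap}, conditionally on the training run. Its last term is at most $e^{O(d\log d)-h}=o(1)$. For $t\le t_0$ we use \eqref{eq:close} and the fact that $\|Y_t-x_i\|\le2R$ implies $Y_t\notin G$. Together these give $\E\sup_{t\ge0}\cL(X^i_t)(G)=o(1)$. Averaging over $i$,
\[
\E\inf_{t\ge0}\TV(\cL(X_t),\pit)\ge\E\,\pit(G)-\frac1n\sum_{i=1}^n\E\sup_{t\ge0}\cL(X^i_t)(G)=1-o(1).
\]
This proves the first assertion.

\textbf{Close to $\pit$ when $\lambda\le d^{-\beta}$:} Take $T=d^K$. Let $Z$ have drift $s_\tau$, start at $x_i$, and use the same Brownian motion as $Y$. Averaged over $x_i$, we have $Z_t\sim N(0,v_tI)$ with $v_t\in[1,v]$, so $\PP(Z_t\notin U_0)$ is negligible. If $z_i\in U_0$, then \eqref{eq:psib} gives $\|Y_t-Z_t\|\le v\lambda\|z_i\|\le R$. This proves \eqref{eq:stay}. Since $\rho\le\tau$, the right side of \eqref{eq:close} is $o(1)$.

Now fix $x_i,z_i\in U_0$. The process $Y$ is exact Langevin dynamics for $\pi'\propto\pi_\tau e^{\psi_i}$, which is $\frac12$-strongly log-concave by \eqref{eq:psib}. For a log-concave target, $\KL(\cL(Y_1)\|\pi')\le W_2^2(\delta_{x_i},\pi')/4$ \citep{bgl01}, and here this is at most $\poly(d)$. By the Bakry--\'Emery criterion \citep{bgl14}, $\pi'$ satisfies the log-Sobolev inequality $\KL(\nu\|\pi')\le\E_\nu\|\nabla\log(\nu/\pi')\|^2$. Hence
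\[
\KL(\cL(Y_t)\|\pi')\le e^{1-t}\poly(d)\quad(t\ge1),\qquad
\KL(\pi_\tau\|\pi')\le\langle\psi_i,\Sigma\psi_i\rangle=o(1).
\]
The last step uses \eqref{eq:top} and Lemma \ref{lem:Q}, with $A$ large. Also $\TV(\pi_\tau,\pit)=O(\tau^2\sqrt d)$. Pinsker's inequality and \eqref{eq:close} now give $\E\sup_{\log^2d\le t\le d^K}\TV(\cL(X^i_t),\pit)=o(1)$. Averaging over $i$ and using the convexity of TV proves \eqref{eq:success}.

\textbf{A fresh sample:} Repeat the preceding two paragraphs with the fresh sample in place of $x_i$, with $\theta_n$ in place of $\theta^{(i)}$, and with $\psi_i=\chi_i=0$. The term $\rho^2d^6$ disappears from \eqref{eq:close}, so no further condition on $\rho$ is needed. \qed

\begin{proof}[Proof of Corollary \ref{cor:stat}]
Since $\hat f-f_0$ is bounded, $\hat\pi\propto e^{\hat f}$ is an invariant probability measure of \eqref{eq:lang}. The process is strong Feller and irreducible, so by Doob's theorem $\cL(X_t)\to\hat\pi$ in TV from every initial law. Letting $t\to\infty$ in Theorem \ref{thm:dbi} gives $\TV(\hat\pi,\pit)\ge1-o(1)$.
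\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:val}]
The case $\rho=1$ follows from Theorems \ref{thm:normal} and \ref{thm:dbi}. Let $\rho\in[\tau^2,\tau]$ and $j=\lceil d^{A+2N}\rceil$. Then $j$ is at most the value of $n$ in Definition \ref{def:par}, so Lemmas \ref{lem:fluct} and \ref{lem:net} apply at step $j$. We have $J(y)J(y')^*\preceq\sigma^{-2}k(y,y')I$. For independent $y,y'\sim\pi_\tau$, we have $\E k(y,y')=(1+2v/\sigma^2)^{-d/2}\le2d^{-A}$. By \eqref{eq:elem},
\[
\|\nabla\bar\theta_j\|_\tau^2=\big\|(I-(I-\eta SS^*)^j)\,\mu/v\big\|_\tau^2\le j\eta\|S^*\mu\|^2\le2j\rho\,\|\mu\|^2d^{-A}=O(d^{2N+1-b})=o(1).
\]
Since $\pit\le2\pi_\tau$, the network's score is within $o(1)$ of $\nabla f_0$ in $L^2(\pit)$ with high probability. The error of $\nabla f_0$ is $\|\mu\|+o(1)$.
\end{proof}

\section{Proofs for Subsection \ref{sub:general}}\label{sec:pfgeneral}

\subsection{Proof of Theorem \ref{thm:general}}
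Increasing $\Lambda$ preserves Assumption \ref{ass} and strengthens the conclusion, so we may assume $\eta/\tau=\Lambda^{100}$. We may also assume that $\Lambda$ exceeds a universal constant and that $\delta_0:=\pit(\|J\|<1/\Lambda)<1$. Then $\eta\le\Lambda^2$ and $\tau\le\Lambda^{-98}$. We call an event \emph{likely} if it has probability at least $1-C/\Lambda$.

\textbf{Moment bounds:} Jensen's inequality gives $\pi_\tau(x)\ge e^{-\Lambda\tau^2d/2}\pit(x)$, so $\pit\le2\pi_\tau$. By Lemma \ref{lem:sgd}(a) and (b), $\max_{j\le n}e_j\le2e_0+32e_n\le34\Lambda$. Convolution decreases Fisher information, so $\|s_\tau\|_\tau^2\le\E_{\pit}\|s\|^2\le\Lambda d$. Therefore, for all $j\le n$,
\begin{equation}\label{eq:mom}
\E\|s_{\theta_j}\|_\tau^2\le C\Lambda^2,\qquad\E\,\mathrm{Var}_{\pit}(f_{\theta_j})\le C\Lambda^3 .
\end{equation}
Lemma \ref{lem:sgd}(b) also gives $(\eta/\tau)\sqrt{2dF}\le4\sqrt{d\eta e_n}$. So $\E\|\chi_i\|\le C\Lambda^4$, and $\|\chi_i\|\le\Lambda^5$ is likely.

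\textbf{A reference process:} Put $g(x,z)=-\Lambda^{100}J(x)J(x)^*z$ and $g_i=g(x_i,z_i)=\nabla\psi_i(x_i)$. Let
\[
Y_t=x_i+tg_i+\sqrt2B_t,\qquad t_0=\Lambda^{-140},\qquad T'=t_0\wedge\inf\{t:\|B_t\|\ge\Lambda^{-69}\}.
\]
By Doob's inequality, $T'=t_0$ is likely. The event $\mathcal E=\{\|z_i\|\le\Lambda,\ \|s(x_i)\|\le\Lambda^2\}$ is also likely. On $\mathcal E$ we have $\|\psi_i\|\le\Lambda^{102}$, $\|g_i\|\le\Lambda^{103}$, and $\|Y_t-x_i\|\le2\Lambda^{-37}$ for $t\le T'$.

Fix $B$, a time $t\le T'$, and $z_i$ with $\|z_i\|\le\Lambda$. The map $x_i\mapsto Y_t$ is the identity plus a $2\Lambda^{-37}$-Lipschitz map. It is therefore injective, with Jacobian at least $(1-2\Lambda^{-37})^d\ge0.9$. On $\mathcal E$ we have $\pit(x_i)\le1.1\,\pit(Y_t)$, because $s$ is $\Lambda$-Lipschitz. A change of variables gives, for every $\varphi\ge0$,
\begin{equation}\label{eq:warm}
\E\big[1_{\mathcal E}1_{t\le T'}\,\varphi(Y_t)\big]\le2\,\E_{\pit}\varphi .
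\end{equation}
By independence, this also holds conditionally on $\theta^{(i)}$.

Let $X^i$ solve \eqref{eq:lang} from $x_i$. The difference between its drift and that of $Y$ is
\[
\hat s(Y_t)-g_i=s_{\theta^{(i)}}(Y_t)+\big(J(Y_t)-J(x_i)\big)\psi_i+J(Y_t)\chi_i .
\]
Restrict to $\mathcal E\cap\{\|\chi_i\|\le\Lambda^5\}$ and $t\le T'$. The first term has mean square at most $C\Lambda^2$, by \eqref{eq:mom} and \eqref{eq:warm}. The other two have norms at most $2\Lambda^{66}$ and $\Lambda^6$. Since $t_0\Lambda^{132}=\Lambda^{-8}$, Lemma \ref{lem:gir} gives
\begin{equation}\label{eq:genclose}
\E\,\TV(\cL(X^i_{t_0}),\cL(Y_{t_0}))\le C/\Lambda .
\end{equation}

\textbf{The climb:} Since $\|\phi\|\equiv1$, we have $J(x)\phi(x)=0$, and so $\psi_i(x_i)=0$. It is likely that the component of $z_i$ along a top eigenvector of $J(x_i)J(x_i)^*$ has size at least $1/\Lambda$. So $\|g_i\|\ge\Lambda^{97}$ with probability at least $1-\delta_0-C/\Lambda$. If also $\mathcal E$ holds and $T'=t_0$, then Taylor's formula gives
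\[
\psi_i(Y_{t_0})\ge t_0\|g_i\|^2-\sqrt2\,\|g_i\|\|B_{t_0}\|-\tfrac12\Lambda\|\psi_i\|\,\|Y_{t_0}-x_i\|^2\ge\Lambda^{54}-2\Lambda^{34}-2\Lambda^{29}.
\]
Let $\bar\phi=\E_{\pit}\phi$. Then
\[
\hat f(Y_{t_0})-\E_{\pit}\hat f=\psi_i(Y_{t_0})-\langle\psi_i,\bar\phi\rangle+\big(f_{\theta^{(i)}}(Y_{t_0})-\E_{\pit}f_{\theta^{(i)}}\big)+\langle\chi_i,\phi(Y_{t_0})-\bar\phi\rangle .
\]
By \eqref{eq:top} and Lemma \ref{lem:sgd}(b), $\|\Sigma\|\le\sqrt{8e_n}\,\Lambda^{-100}$. Hence
\[
\E\langle\psi_i,\bar\phi\rangle^2=\Lambda^{200}\,\E_{\pit}\|J\bar\phi\|^2\le2\Lambda^{200}\|\Sigma\|\le6\Lambda^{101}.
\]
So the second term is likely at most $\Lambda^{51}$ in absolute value. The third is likely at most $\Lambda^2$, by \eqref{eq:mom} and \eqref{eq:warm}. The fourth is likely at most $2\Lambda^5$. With $c=\E_{\pit}\hat f+\Lambda^2$, we conclude that
\begin{equation}\label{eq:genheight}
\PP\big(\hat f(Y_{t_0})<c+\Lambda^{53}\big)\le\delta_0+C/\Lambda .
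\end{equation}

\textbf{Far from $\pit$:} Let $G$ be the set of points within distance $\Lambda^2$ of the mean of $\pit$ at which $\hat f\le c$. The Poincar\'e inequality, \eqref{eq:mom} and Chebyshev's inequality give $\E\,\pit(G)\ge1-C/\Lambda$. Given the training run, $Y_{t_0}$ is Gaussian with density at most $t_0^{-d/2}$, and
\[
t_0^{-d/2}\,\mathrm{vol}(G)\,e^{-\Lambda^{53}}\le(2\Lambda^{72})^{\Lambda}e^{-\Lambda^{53}}\le1/\Lambda .
\]
Lemma \ref{lem:trap}, \eqref{eq:genclose} and \eqref{eq:genheight} give $\E\sup_{t\ge t_0}\cL(X^i_t)(G)\le\delta_0+C/\Lambda$. The set $G$ does not depend on $i$, so averaging over $i$ proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:lc}}
Here $e_0=O(d)$. For large $A$, Lemma \ref{lem:Q} gives $\eta F/\tau^2\le d^{-2K-1}$, whatever the constant $N'$. Lemma \ref{lem:sgd}(a) and (b) then give $\max_{j\le n}e_j=O(d)$ and
\[
e_n\le\|\bar r_n\|_\tau^2+O(d^{-2K-1}\log d).
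\]
So Theorem \ref{thm:general} applies with $\Lambda=d^2$ and $\delta_0=0$, which proves the TV bound.

It remains to bound $\|\bar r_n\|_\tau$. Place the origin at the mean of $\pit$ and let $\Delta=u-\E_{\pi_\tau}u$. Concentration of the norm under the strongly log-concave measure $\pi_\tau$ gives $\|\Delta\|_r=O(\gamma/\sqrt d)$ and $\E e^{r|\Delta|}=O(1)$ for each fixed $r$. Take
\[
\theta^*=(P-f_0)\,e^{-\Delta}\,T_N(\Delta).
\]
The derivative of $e^{-\Delta}T_N(\Delta)$ is $-e^{-\Delta}\Delta^N/N!$. So H\"older's inequality gives $\|s_{\theta^*}-\nabla P\|_\tau\le d^{C_K-N/2+o(1)}$, where $C_K$ depends only on $K$. This is at most $d^{-K-1}$ for a large constant $N$. The function $e^u\theta^*$ is a polynomial of bounded degree with coefficients at most $\poly(d)$. By \eqref{eq:fock}, $\|\theta^*\|\le\poly(d)$, with an exponent that does not depend on $N'$. For large $N'$, Lemma \ref{lem:sgd}(a) gives $\|\bar r_n\|_\tau\le\|\nabla P-s_\tau\|_\tau+2d^{-K-1}$, which completes the proof. \qed

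\end{document}
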